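# Kernels as features without data: On search, margins, and oblivious mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Balcan, Blum and Vempala showed that a black-box kernel and a supply of unlabeled examples can be turned into a short list of explicit features that preserves large-margin separability. They also showed that the examples cannot be dropped. In their counterexample, however, the algorithm fails only because it cannot find any point similar to the one it is mapping. We ask whether data is still needed when the algorithm can *search* for such points. For every kernel on $\{0,1\}^n$ we construct, without data, a single mapping that keeps every margin-$\gamma$ problem perfectly separable. Its cost and dimension are $2^{O(\sqrt{n\log(1/\gamma)})}$. We prove that this is optimal up to the constant in the exponent, even if only weak separability is required. More generally, at larger costs $T$ the best possible dimension is $(1/\gamma)^{\Theta(n/\log T)}$, up to a factor polynomial in $n$. Thus search can replace data for every kernel at subexponential cost, but not at polynomial cost.

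## 1. Introduction

A kernel $K(x,y)=\phi(x)\cdot\phi(y)$ describes a feature space without writing it down. If a learning problem has margin $\gamma$ in that space, the Johnson-Lindenstrauss lemma says that $\tilde O(1/\gamma^2)$ explicit features would serve almost as well. Balcan, Blum and Vempala (2006) showed how to compute such features from calls to $K$ and unlabeled examples. They also proved that, for a general kernel, polynomially many calls to $K$ alone are not enough.

Their lower bound hides the data in an exponentially small part of the input space, where the algorithm never looks. Suppose the algorithm could ask for a point that is unlike a given point, or one that is like it. A single such request would defeat the construction. This suggests that unlabeled examples might be needed only as a way of locating relevant points.

We therefore ask: *can a search engine take the place of the data?* The algorithm may name some points and request a point $z$ whose similarities to them pass a test of its choosing. It sees no examples. It must map each input separately, and in such a way that the images of different inputs fit together.

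We determine the price of this substitution. Let the inputs be $n$-bit strings, and let $T$ be the cost, in searches and kernel calls, of mapping one input to $R^d$. Our main result is that the least achievable value of $\max(T,d)$ is
$$2^{\Theta\left(\sqrt{n\log(1/\gamma)}\right)}.$$
Beyond this point cost can be traded for dimension. Up to a factor polynomial in $n$ in the dimension, the tradeoff is
$$\log T\cdot\log d=\Theta\big(n\log(1/\gamma)\big).$$
The upper bound gives one mapping that has zero error for all distributions and all targets of margin $\gamma$. The lower bound allows exact kernel values, arbitrary tests and unlimited computation, and asks for no margin in the output.

The mapping is easy to describe. Order the input space at random, and give the point of rank $j$ a threshold of about $j^{1/p}$, where $p$ is a parameter. Starting from $\phi(x)$, repeatedly search for a point whose correlation with the current vector exceeds its threshold, and subtract that component. When none is left, halve all thresholds and continue. The features of $x$ are the coefficients subtracted, together with the correlations that came close to their thresholds.

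### 1.1. Relation to random features and landmark methods

Data-free mappings are known for kernels with special structure, including shift-invariant kernels (Rahimi and Recht, 2007) and polynomial kernels (Ahle et al., 2020). Gil-Fuster et al. (2023) ask whether every efficient quantum kernel has an efficient embedding. For general kernels, the standard methods project onto the span of a common set of landmarks (Williams and Seeger, 2001; Balcan et al., 2006; Musco and Musco, 2017). To serve all distributions, that set may have to be exponentially large. When $K$ is the indicator of an equivalence relation, one search solves the problem by finding the first member of a class (Blass and Gurevich, 1984; Fortnow and Grochow, 2011). Cherapanamjeri and Nelson (2021) use near-neighbor search to evaluate an embedding, but they start from explicit vectors and preprocess all of them. We know of no earlier subexponential upper bound for general kernels in our setting, and no earlier superpolynomial lower bound.

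Several ingredients are borrowed. The greedy step is matching pursuit (Mallat and Zhang, 1993; Vincent and Bengio, 2002), with the private coordinates of Freund and Schapire (1999). Nested samples appear in Musco and Musco (2017). Random thresholds resemble precision sampling (Andoni et al., 2011), and the factor $\eta^{-p}$ below parallels the cost of one-way protocols for $\ell_p$ inner products (Andoni et al., 2022). The lower bound uses noise on the cube as in near-neighbor lower bounds (Panigrahy et al., 2010), and the normalization of Forster (2002). The choice of the cube was suggested by Nowak's (2007) example of a space that embeds coarsely in Hilbert space but lacks property A.

### 1.2. Interpretation

Unlabeled examples do two jobs. They locate relevant points, and they give all inputs a common frame of reference. Search does the first job directly. The second remains, because two similar inputs can each explore their surroundings for a long time without meeting a common point. Our bounds measure the cost of this second job.

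### 1.3. Outline of this paper

Section 2 gives the model. Section 3 factors an arbitrary kernel approximately into sparse vectors. Section 4 compresses these vectors and gives two extensions. Section 5 proves the lower bound, and Section 6 lists open problems.

## 2. Notation and definitions

Except in Corollary 2, the instance space is $X=\{0,1\}^n$, and $N=2^n$. Logarithms are to base 2. Kernels are normalized so that $K(x,x)=1$. A distribution $P$ over labeled examples has *margin* $\gamma$ if some unit vector $w$ satisfies $\ell\,w\cdot\phi(x)\ge\gamma\|\phi(x)\|$ for every $(x,\ell)$ in its support. We write $F(P)$ for the image of $P$ under $F:X\to R^d$, and define its margin in the same way.

A *search* consists of anchors $y_1,\dots,y_j\in X$ and a measurable test on $(z,K(y_1,z),\dots,K(y_j,z))$. It returns the lexicographically first $z\in X$ that passes, or reports that none does. It costs $j+1$, and a kernel call costs 1.

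An *oblivious mapping of cost $T$* is an algorithm that computes $F(x)$ from $x$ and a random seed at total cost at most $T$. The seed is shared by all inputs. Any preprocessing is included in the cost.

We use two standard facts.

**Fact 1** (Achlioptas, 2003). *Let $J$ have $d$ columns of independent uniform entries $\pm1/\sqrt d$, and let $\varepsilon\le1/2$. For each vector $a$, we have $\|aJ\|^2=(1\pm\varepsilon)\|a\|^2$ with probability at least $1-2e^{-\varepsilon^2d/8}$.*

**Fact 2** (Bellare and Rompel, 1994). *Let $k\ge4$ be even, and let $Y$ be a sum of $k$-wise independent variables in $[0,1]$, with $EY=\mu$. Then $\Pr[|Y-\mu|\ge a]\le8\big((k\mu+k^2)/a^2\big)^{k/2}$.*

## 3. A sparse mapping

Let $Z$ be a list of at most $2^n$ landmarks. The main case is $Z=X$. Fix an integer $p\ge1$, an accuracy $\eta=2^{-b}$ with $b\ge0$ an integer, and a confidence parameter $\delta$. Put
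$$L=\lceil n/p\rceil,\qquad \Lambda=n+\log(1/\delta),\qquad k_0=2\lceil5\Lambda\rceil .$$
Choose a $4^Lk_0$-wise independent function $h:Z\to\{0,\dots,2^n-1\}$ with uniform values. The sets $S_j=\{z:h(z)<2^{jp}\}$ satisfy $S_0\subseteq\dots\subseteq S_L=Z$. The *level* $j(z)$ is the least $j$ with $z\in S_j$, and the thresholds are
$$\tau_i(z)=2^{j(z)-i},\qquad 0\le i\le L .$$

Give each landmark a private unit coordinate $e_z$, and set
$$\psi_z=(\phi(z),e_z)/\sqrt2,\qquad v_x=(\phi(x),0)/\sqrt2 .$$
Then $\|\psi_z\|=1$ and $K(z,x)=2\psi_z\cdot v_x$.

The *pursuit* of a vector $v$ with $\|v\|\le1$ starts from $r=r_0=v$ and has phases $i=1,\dots,L$. In phase $i$, as long as some $z$ has $|r\cdot\psi_z|>\tau_i(z)$, it replaces $r$ by $r-(r\cdot\psi_z)\psi_z$. Let $r_i$ be the vector left at the end of phase $i$, and let $\alpha_{i,z}$ be the total multiple of $\psi_z$ subtracted in that phase. Thus
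$$r_{i-1}-r_i=\sum_z\alpha_{i,z}\psi_z,\qquad |r_i\cdot\psi_z|\le\tau_i(z)\ \text{ for all }z. \tag{1}$$
The inequality also holds for $i=0$, since $\tau_0(z)\ge1$.

**Lemma 1.** *The pursuit takes at most $4^L$ steps. Moreover $\|r_i\|\le1$, $\|\alpha_i\|^2\le8$, and*
$$\sum_{i=1}^L\sum_z|\alpha_{i,z}|\,\tau_i(z)\le1 .$$

**Proof** A step with coefficient $a$ lowers $\|r\|^2$ by $a^2$. This exceeds both $|a|\tau_i(z)$ and $4^{-L}$, and the total decrease is at most 1. Finally, the private coordinates of $r_{i-1}-r_i$ form the vector $\alpha_i/\sqrt2$, and $\|r_{i-1}-r_i\|\le2$. □

For $0\le i\le L$, record the correlations that come close to their thresholds:
$$\beta_{i,z}=\begin{cases}r_i\cdot\psi_z&\text{if }|r_i\cdot\psi_z|>\eta\,\tau_i(z),\\0&\text{otherwise.}\end{cases}$$
For a landmark $y$, run the pursuit on $\psi_y$ and put $\alpha_{L+1}=e_y-\sum_{i\le L}\alpha_i$. Then $r_L=\sum_z\alpha_{L+1,z}\psi_z$, and so $\|\alpha_{L+1}\|^2\le2$. For an input $x$, run the pursuit on $v_x$ and mark the results with primes. Define
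$$A(y)=(\alpha_1,\dots,\alpha_{L+1},\ \beta_1,\dots,\beta_L),\qquad B(x)=(\beta'_0,\dots,\beta'_L,\ \alpha'_1,\dots,\alpha'_L).$$

The two pursuits may subtract entirely different landmarks. The next lemma shows that their outputs fit together anyway.

**Lemma 2.** *For all $y\in Z$ and $x\in X$, we have $|K(y,x)-2A(y)\cdot B(x)|\le10\eta$.*

**Proof** Put $r_{L+1}=0$. Summation by parts and (1) give
$$\begin{aligned}\psi_y\cdot v_x&=\sum_{i=0}^L(r_i-r_{i+1})\cdot r_i'+\sum_{i=1}^Lr_i\cdot(r'_{i-1}-r'_i)\\&=\sum_{i=0}^L\sum_z\alpha_{i+1,z}(r_i'\cdot\psi_z)+\sum_{i=1}^L\sum_z(r_i\cdot\psi_z)\alpha'_{i,z}.\end{aligned}$$
We obtain $A(y)\cdot B(x)$ by replacing each correlation with $\beta'_{i,z}$ or $\beta_{i,z}$. This changes it by at most $\eta\tau_i(z)$.

By Lemma 1, the second sum changes by at most $\eta$. Since $\tau_i=2\tau_{i+1}$, the terms of the first sum with $i<L$ change by at most $2\eta$ in total. The term $i=L$ changes by at most
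$$\eta\Big(\tau_L(y)+\sum_{i\le L}\sum_z|\alpha_{i,z}|\tau_L(z)\Big)\le2\eta .$$
The total is $5\eta$. □

It remains to show that few correlations are recorded. This is where the random levels are used.

**Lemma 3.** *Let $M=(4/\eta)^p$. With probability at least $1-\delta$, the following holds for all $0\le i\le L$ and all $r$ with $\|r\|\le1$. If $|r\cdot\psi_z|\le\tau_i(z)$ for all $z$, then the set $Z^*=\{z:|r\cdot\psi_z|>\eta\tau_i(z)\}$ satisfies*
$$|Z^*|\le16(L+1)k_0M4^L,\qquad\sum_{z\in Z^*}(r\cdot\psi_z)^2\le16(L+1)k_0M(4/\eta)^2 .$$

**Proof** For $\tau\in\{1,\frac12,\dots,2^{-L}\}$, let $V_\tau$ be the set of sums of at most $1/\tau^2$ vectors $\pm\tau\psi_z$. Then $|V_\tau|\le2^{(n+2)/\tau^2}$. For every $r$ in the unit ball there is $u\in V_\tau$ with
$$|(r-u)\cdot\psi_z|\le\tau\quad\text{for all }z. \tag{2}$$
Indeed, start from $u=0$. Whenever some $z$ violates (2), adding the appropriate $\pm\tau\psi_z$ to $u$ lowers $\|r-u\|^2$ by more than $\tau^2$.

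Fix $\tau$, $u\in V_\tau$ and $b+2\le j\le L$. Put $Z_u=\{z:|u\cdot\psi_z|>2\tau\}$ and $k=k_0/\tau^2$. Consider the event
$$Z_u\cap S_{j-b-2}=\emptyset\quad\text{and}\quad|Z_u\cap S_j|\ge16kM .$$
Let $\mu=E|Z_u\cap S_{j-b-2}|$. If $\mu\ge8k$, Fact 2 bounds the probability of the first condition by $8\cdot2^{-k}$. If $\mu<8k$, then $E|Z_u\cap S_j|\le8kM$, and Fact 2 gives the same bound for the second condition. For $j<b+2$ we have $E|S_j|\le M$, so the event $|S_j|\ge16k_0M$ has probability at most $8\cdot2^{-k_0}$. The probabilities of all these events sum to at most $16(n+1)^22^{n+2-k_0}\le\delta$. Assume that none occurs.

Now take $r$ and $i$ as in the statement, and consider the points of $Z^*$ of level $j$. If $j<b+2$, there are at most $16k_0M$ of them, and each contributes at most 1 to the sum.

Otherwise put $\tau=2^{j-b-2-i}\ge2^{-L}$. These points satisfy $4\tau<|r\cdot\psi_z|\le4\tau/\eta$, so there are none unless $\tau\le1$. Choose $u$ as in (2). All these points lie in $Z_u\cap S_j$. On $S_{j-b-2}$ we have $|r\cdot\psi_z|\le\tau$, so $Z_u$ misses $S_{j-b-2}$. Hence there are at most $16k_0M/\tau^2$ such points, and each contributes at most $(4\tau/\eta)^2$. Summing over $j$ proves both bounds. □

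**Theorem 1.** *With probability at least $1-\delta$, all the vectors $A(y)$ and $B(x)$ have squared length at most $R^2=O(\Lambda^3(4/\eta)^{p+2})$ and at most $\nu=O(4^L\Lambda^3(4/\eta)^p)$ nonzero entries. When $Z=X$, each can then be computed at cost $O(4^L\nu)$.*

**Proof** The bounds follow from Lemmas 1 and 3. Throughout a pursuit, $r$ is a known combination of the starting vector and at most $4^L$ landmark vectors. So $r\cdot\psi_z$ is determined by $z$ and its similarities to at most $4^L+1$ anchors. One search finds the next step or ends the phase. Similarly, one search finds the next nonzero entry of a vector $\beta_i$ or shows that there are no more. Each value then takes at most $4^L+1$ kernel calls. □

## 4. A low-dimensional mapping

As in Balcan et al. (2006), we finish with a random projection. Note that $R$, unlike $\nu$, has no factor exponential in $L$. For this reason the dimension can be far smaller than the cost.

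**Theorem 2.** *For every integer $p\ge1$ and every $\gamma\le1/2$ there is an oblivious mapping $F$ with*
$$\text{cost}\quad16^{n/p}(1/\gamma)^{O(p)}\Lambda^3\qquad\text{and dimension}\quad(1/\gamma)^{O(p)}\Lambda^7$$
*that has the following property. For every kernel, with probability at least $1-\delta$, every $P$ of margin $\gamma$ is mapped to a distribution $F(P)$ of margin $\gamma^{O(p)}/\Lambda^3$.*

**Proof** Apply Theorem 1 with $Z=X$, confidence $\delta/2$, and $\gamma^2/80<\eta\le\gamma^2/40$. The algorithm stops if it exceeds the cost stated there. Take $J$ as in Fact 1 with $d=O(R^4\Lambda/\gamma^4)$, and set
$$F(x)=B(x)J,\qquad F^*(y)=2A(y)J .$$
With probability at least $1-\delta/2$, the squared lengths of all vectors $A(y)$, $B(x)$ and $A(y)\pm B(x)$ are preserved within a factor $1\pm\gamma^2/(8R^2)$. By polarization and Lemma 2,
$$|K(y,x)-F^*(y)\cdot F(x)|\le\gamma^2/2\quad\text{for all }x,y. \tag{3}$$
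Also $\|F(x)\|\le2R$ and $\|F^*(y)\|\le4R$.

Let $P$ have margin $\gamma$. Let $w=\sum_y\lambda_y\ell_y\phi(y)$ be the shortest convex combination of signed examples in its support. The margin condition gives $\|w\|\ge\gamma$. Minimality gives $\ell\,w\cdot\phi(x)\ge\|w\|^2\ge\gamma^2$ on the support. By (3), the vector $W=\sum_y\lambda_y\ell_yF^*(y)$ satisfies $\ell\,W\cdot F(x)\ge\gamma^2/2$ there. Its margin is at least $\gamma^2/(16R^2)$. □

**Corollary 1.** *Let $2^{-n}\le\gamma\le1/2$, $g=\log(1/\gamma)$ and $\delta=2^{-n}$. The cost, the dimension and the inverse margin can all be made $2^{O(\sqrt{ng})}$. There is also a constant $C_0$ such that, for $2^{C_0\sqrt{ng}}\le T\le2^n$, cost $T$ suffices for dimension $n^7(1/\gamma)^{O(n/\log T)}$.*

**Proof** Take $p=\lceil\sqrt{n/g}\rceil$ for the first claim and $p=\lceil8n/\log T\rceil$ for the second. □

### 4.1. Two extensions

The mapping is efficient in running time as well. Suppose $K$ is rational-valued and computable in polynomial time. The coefficients of a pursuit solve a triangular linear system built from kernel values, so their bit lengths are polynomial in the cost. Each search can therefore be answered with an NP oracle. The seed is short, because the rows of $J$ need only be $2\nu$-wise independent. Consequently, if $\mathrm P=\mathrm{NP}$, every such kernel has oblivious features computable in time $2^{O(\sqrt{n\log(1/\gamma)})}$.

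The construction also applies in the original model, with unlabeled examples and no searches. The low-dimensional mapping of Balcan et al. (2006) uses the whole kernel matrix of its $m$ examples. We need only $O(m^{2/p})$ rows of that matrix, although the rows depend on the input.

**Corollary 2.** *Let $P$ have margin $\gamma\le1/2$, over any instance space. Draw $m=\lceil\frac8\varepsilon(\frac1{\gamma^2}+\ln\frac1\delta)\rceil$ unlabeled examples. For each $p\ge1$ there is a mapping of dimension $(1/\gamma)^{O(p)}\mathrm{polylog}\frac1{\varepsilon\delta}$ that makes $O(m^{1+2/p})$ kernel calls per input and none in advance. With probability at least $1-3\delta$, $F(P)$ is separable with error at most $2\varepsilon$.*

**Proof** Let $Z$ be the sample, let $n=\lceil\log m\rceil$, and choose $\eta$ as in Theorem 2. To compute $B(x)$ it suffices to know the similarities of all landmarks to $4^L+1=O(m^{2/p})$ anchors.

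For the analysis, pass through the sample with its labels. Start at $w=0$, and add $\ell\phi(x)$ to $w$ whenever $\ell\,w\cdot\phi(x)\le1$. After $j$ updates we have $\gamma j\le\|w\|\le\sqrt{3j}$, so $j\le3/\gamma^2$. On the other hand, $m$ tosses of a coin of bias $\varepsilon$ give at least $4/\gamma^2$ heads with probability at least $1-\delta$. So with this probability, some iterate has update probability below $\varepsilon$.

For that iterate, $w/j$ is a convex combination of signed landmarks, and $\ell(w/j)\cdot\phi(x)\ge\gamma^2/3$ on a $1-\varepsilon$ fraction of $P$. By Lemma 2 and Theorem 1, $B(P)$ has error at most $\varepsilon$ at margin $\gamma^2/(24R^2)$. Now project to dimension $O(R^4\gamma^{-4}\log\frac1{\varepsilon\delta})$. By Fact 1 and Markov's inequality, with probability at least $1-\delta$ this adds at most $\varepsilon$ to the error. □

## 5. On the necessity of superpolynomial cost

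We now show that both parts of Corollary 1 are tight.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all large $n$. Let $2^{-n}\le\gamma\le1/2$, let $T$ be an integer with $n\le T\le2^{cn}$, and put $\Delta=(1/\gamma)^{cn/\log T}$. There is a distribution over pairs $(K,P)$, in which $P$ has margin $\gamma$ under $K$, such that for every oblivious mapping of cost $T$ and dimension $d\le\min(T,\Delta)$, with probability at least $0.9$:*

*(a) no affine halfspace separates $F(P)$;*

*(b) if also $T\le\Delta$, every affine halfspace has error at least $1/2-1/T$ on $F(P)$.*

In particular, part (b) applies to $T=\lfloor2^{c\sqrt{n\log(1/\gamma)}}\rfloor$.

The hard kernel is a polynomial kernel on a cube whose points have been given random names. We add a random positive semidefinite term to hide its small values. We first show that an algorithm can then perceive only nearby points of the cube. We then show that explorations from two similar inputs are almost independent.

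### 5.1. The construction

Let $k=\lfloor n/5\rfloor$ and $H=\{\pm1\}^k$, and write $\circ$ for the coordinatewise product. Let $t$ be the least odd integer that is at least $54\log T$. Put
$$U=\min(T,\Delta),\quad s=\lceil10^6U^4\rceil,\quad q=T^6,\quad\lambda=\frac{2^k}N,\quad\theta=\min\Big\{\frac18,\frac{\log(1/\gamma)}{16t}\Big\},\quad\omega=6Te^{-k/8}.$$
Then $U\ge2$, and either value of $\theta$ gives $\theta k\ge(\log U)/(6000c)$. We take $c$ small enough that, for large $n$,
$$e^{-\theta k/50}\le U^{-20},\qquad48T\omega\le e^{-k/16},\qquad s^2T2^{-k}=o(1). \tag{4}$$

The instance has three independent parts.

* *Background.* The set $\Pi\subseteq X\times H$ contains each pair independently with probability $\lambda$.
* *Data.* Choose $w\in H$ uniformly. For each $i\le s$, independently choose a uniform $x_i\in X$ and a uniform label $\ell_i$. Obtain $u_i$ from $\ell_iw$ by flipping each coordinate with probability $\theta$. The distribution $P$ is uniform on the examples $(x_i,\ell_i)$.
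* *Mask.* With $m=q^4$, give each $x\in X$ an independent vector $\xi_x=\zeta/(2\|\zeta'\|)$, where $\zeta,\zeta'$ are independent standard Gaussians in $R^m$.

Say that $x$ has *position* $u$ if $(x,u)$ is in $\Pi$ or is one of the data pairs $(x_i,u_i)$. A point with no position is *blank*. Except with probability $2^{4k-n}+s2^{2k-n}+s^2/N=o(1)$, the $x_i$ are distinct and no point has two positions. In that case we call the instance *proper*.

In a proper instance, let $\sigma(x,y)=\frac12(u\cdot v/k)^t$ if $x,y$ have positions $u,v$, and let $\sigma(x,y)=0$ if either is blank. In an improper instance let $\sigma=0$. Define
$$K(x,x)=1,\qquad K(x,y)=\sigma(x,y)+\xi_x\cdot\xi_y\quad(x\ne y).$$

By standard tail bounds for Gaussian norms and inner products, with probability $1-N^2e^{-\Omega(m/q^2)}=1-o(1)$ we have
$$\big|\xi_x\cdot\xi_y-\tfrac14\mathbf 1[x=y]\big|\le\frac1{16q}\quad\text{for all }x,y. \tag{5}$$
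When (5) holds in a proper instance, $K$ is a kernel. Indeed, with $\phi_0(u)=(u/\sqrt k)^{\otimes t}$, take $\phi(x)=(\phi_0(u)/\sqrt2,\ \xi_x,\ c_xe_x)$. Here the first block is zero for a blank point, and $c_x$ makes the length 1.

Except with probability $se^{-\theta k/3}<0.001$, every $u_i$ has at most $2\theta k$ flipped coordinates. The unit vector $(\phi_0(w),0,0)$ then has margin at least
$$(1-4\theta)^t/\sqrt2\ \ge\ 2^{-8\theta t}/\sqrt2\ \ge\ \sqrt{\gamma/2}\ \ge\ \gamma .$$

The distribution in Theorem 3 is this one, conditioned on the three events just described. It suffices to show that, without conditioning, the conclusion fails with probability at most $0.01$. If $K$ is not a kernel, we still run the algorithm, with output zero if it exceeds its budget or fails to answer.

Fix the seed. We may assume that the algorithm makes at most $3T$ searches, that it anchors them only at points returned by earlier searches, and that it sees all kernel values among returned points. To arrange this, it first obtains any point $y$ that it wants to use, starting with its input, by the test "$z=y$". Computing all of $F(x_1),\dots,F(x_s)$ then takes at most $q$ searches.

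### 5.2. Small values are invisible

Obtain $\sigma'$ from $\sigma$ by setting to zero all entries with $|u\cdot v|\le k/2$. Define $K'$ from $\sigma'$ with the same mask. It need not be a kernel. Note that $|\sigma-\sigma'|\le2^{-t}\le q^{-9}$.

**Lemma 4.** *Fix the background and the data. For every event $\mathcal E$ determined by the outputs $F(x_1),\dots,F(x_s)$,*
$$\Pr_\xi[\mathcal E\text{ under }K]\le\Pr_\xi[\mathcal E\text{ under }K']+o(1),$$
*where the error term is uniform over all these choices.*

**Proof** We begin with an elementary observation. If two probability measures satisfy $e^{-\kappa}\le d\mu'/d\mu\le e^\kappa$ with $\kappa\le1/4$, then for every set $E$,
$$\mu'(E)\ge\mu(E)^{1+8\kappa}. \tag{6}$$
To see this, let $a=\mu(E)$. If $a\le1/2$, then $\mu'(E)\ge e^{-\kappa}a\ge a^{1+2\kappa}$. If $a>1/2$, then
$$\mu'(E)\ge1-e^\kappa(1-a)\ge a\big(1-4\kappa(1-a)\big)\ge ae^{-8\kappa(1-a)}\ge a^{1+8\kappa}.$$

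Pad the computation to exactly $q$ searches. Fix a sequence $\mathbf y$ of $q$ answers, and let $Y$ be the set of points in it. Write $K_Y$ for the kernel matrix on $Y$. The event that the answers are $\mathbf y$ and $\mathcal E$ occurs has the form
$$K_Y\in\mathcal B,\qquad(K(y,z))_{y\in Y}\in E_z(K_Y)\ \text{ for all }z\notin Y. \tag{7}$$
Here $E_z$ expresses that $z$ fails every test whose answer comes after $z$ or is "none". The sets $\mathcal B$ and $E_z(\cdot)$ are the same for $K$ and $K'$.

The mask vectors have a spherically symmetric density $f(\|\xi\|^2)$. So the Gram matrix $G$ of $(\xi_y)_{y\in Y}$ has density proportional to
$$\det(G)^{(m-|Y|-1)/2}\prod_yf(G_{yy}). \tag{8}$$
Given $(\xi_y)_{y\in Y}$, the vectors $(K(y,z))_{y\in Y}$ for $z\notin Y$ are independent. Writing $\sigma_z=(\sigma(y,z))_{y\in Y}$, each has a multivariate Student density, proportional to
$$\det(G)^{-1/2}\Big(1+4\big\|G^{-1/2}(a-\sigma_z)\big\|^2\Big)^{-(m+|Y|)/2} \tag{9}$$
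at the point $a$. For these two standard formulas see Muirhead (1982).

Call $G$ *good* if it satisfies (5) on $Y$. Then $\|G-I/4\|\le1/16$. Let $G'$ agree with $G$ on the diagonal and with $G+\sigma-\sigma'$ elsewhere. The matrix $K'_Y$ built from $G'$ equals the matrix $K_Y$ built from $G$, and $\|G'-G\|\le q^{-8}$.

For good $G$, replace $(G,\sigma)$ by $(G',\sigma')$. This changes $\ln\det G$ by $O(q^{-7})$ and leaves the factors $f(G_{yy})$ unchanged. It changes the large bracket in (9) by a factor $1\pm O(q^{-8})$, uniformly in $a$, because $v\mapsto\sqrt{1+4\|v\|^2}$ is 2-Lipschitz and at least 1. Hence (8) and (9) change by factors within $e^{\pm\kappa}$, where $\kappa=O(q^{-3})$.

Let $\pi_{\mathbf y}$ be the probability under $K$ that (7) holds and $G$ is good. Let $\pi'_{\mathbf y}$ be the probability of (7) under $K'$. Apply (6) to each $z\notin Y$, multiply, and integrate using the translation $G\mapsto G'$. Jensen's inequality gives $\pi'_{\mathbf y}\ge e^{-\kappa}\pi_{\mathbf y}^{1+8\kappa}$. There are at most $(N+1)^q$ sequences, so by convexity
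$$\sum_{\mathbf y}\pi'_{\mathbf y}\ge e^{-\kappa}(N+1)^{-8\kappa q}\Big(\sum_{\mathbf y}\pi_{\mathbf y}\Big)^{1+8\kappa}.$$
Since $\kappa qn=o(1)$ and (5) fails with probability $o(1)$, the lemma follows. □

From now on we work with $K'$, and we fix the mask as well as the seed.

### 5.3. Searching as exploration

For $\Gamma\subseteq X\times H$, the procedure $\mathrm{Run}(x,u,\Gamma)$ imitates the algorithm on input $x$. It holds a list of points, each with a position or marked blank. Initially it holds only $x$, with position $u$. It computes values of $K'$ from this information and the mask. To answer a search, it goes through $z\in X$ in order.

1. If $z$ is held, it evaluates the test and returns $z$ if $z$ passes.
2. Otherwise, if $z$ would pass as a blank point, it marks $z$ blank, holds it and returns it.
3. Otherwise, it takes the positions $v$ with which $z$ would pass, in the lexicographic order of $v\circ u$, and *probes* whether $(z,v)\in\Gamma$. At the first success it holds $z$ with position $v$ and returns it.

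Let $Q$ be the set of pairs probed, and let $Q(z)=\{v:(z,v)\in Q\}$. We use three properties.

**(i)** If $\Gamma$ is distributed as $\Pi$, then $\lambda E|Q|\le3T$. Indeed, whether a pair is probed is independent of whether it lies in $\Gamma$, and at most $3T$ probes succeed.

**(ii)** Always $|Q(z)|\le\omega2^k$. In case 3, the position $v$ behaves differently from a blank, so $|v\cdot u'|>k/2$ for one of at most $3T$ held positions $u'$. Now apply Hoeffding's inequality.

**(iii)** Multiplying $u$ and all positions in $\Gamma$ by the same element of $H$ leaves the output unchanged, and multiplies each $Q(z)$ by that element.

Let $f_i$ be the output of $\mathrm{Run}(x_i,u_i,\Pi)$.

**Lemma 5.** *With probability $1-o(1)$, under $K'$ we have $F(x_i)=f_i$ for all $i$.*

**Proof** In a proper instance, run $i$ answers every search correctly unless it probes a data pair or marks blank a point that has a position. It never does either to $x_i$. For $j\ne i$, the point $x_j$ is uniform and independent of this run and of $u_j$. So the run probes $(x_j,u_j)$ with probability at most $E|Q|/N\le3T2^{-k}$, and marks $x_j$ blank with probability at most $3T/N$.

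When a point is marked blank, all earlier probes of it have failed. Its conditional probability of occurring in $\Pi$ is therefore at most $2^k\lambda\le2^{-k}$. The total over all runs is $O(s^2T2^{-k})=o(1)$. □

**Lemma 6.** *Fix any starting pairs, and let $Q_i$ be the probe sets of their runs on independent copies $\Gamma_i$ of $\Pi$. The joint distribution of these outputs is within total variation distance $\lambda\sum_{i\ne j}E|Q_i\cap Q_j|$ of the joint distribution of the outputs on one common copy.*

**Proof** Form a common set as follows. A pair takes its status from $\Gamma_i$ for the first $i$ that probes it, and from a further independent copy if no run probes it. Exposing the runs in order shows that this set is distributed as $\Pi$. It agrees with every $\Gamma_i$ on $Q_i$, and so gives the same outputs, unless $Q_i\cap Q_j\cap\Gamma_i$ is nonempty for some $i\ne j$. The expected size of that set is $\lambda E|Q_i\cap Q_j|$. □

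### 5.4. Proof of Theorem 3

Put $\rho=1-2\theta$. Given the labels, for $i\ne j$ the coordinates of $u_i\circ u_j$ are independent with mean $\ell_i\ell_j\rho^2$.

**Proof of part (b)** Here $U=T$. Consider the runs from $(x_i,u_i)$ on independent copies. By (iii), their outputs and the sets $u_i\circ Q_i(z)$ are jointly independent of $w$, the labels and the positions $u_i$.

Let $I,I'\subseteq H$ be fixed sets of densities $a,a'\le\omega$. We use the hypercontractive inequality $\|\mathrm T_\rho f\|_2\le\|f\|_{1+\rho^2}$ for the noise operator $\mathrm T_\rho$ (see O'Donnell, 2014). Given the labels, it yields
$$E|(u_i\circ I)\cap(u_j\circ I')|=2^k\langle \mathrm T_\rho\mathbf 1_I,\mathrm T_\rho\mathbf 1_{\pm I'}\rangle\le2^k(aa')^{1/(1+\rho^2)}\le\omega^\theta\,\frac{|I|+|I'|}2 .$$
The last step uses $(1-\rho^2)/(1+\rho^2)\ge\theta$.

Apply this to $I=u_i\circ Q_i(z)$ and $I'=u_j\circ Q_j(z)$, and sum over $z$. By (i), (ii) and (4),
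$$\lambda E|Q_i\cap Q_j|\le3T\omega^\theta\le3T^{-19}.$$
By Lemma 6, up to total variation distance $3s^2T^{-19}=o(1)$, the labels are independent of $f_1,\dots,f_s$.

Affine halfspaces induce at most $(s+1)^{d+1}$ labelings of $s$ points. Against independent uniform labels, each has error below $1/2-1/T$ with probability at most $e^{-2s/T^2}$. Since $d\le T$, the union bound is $o(1)$. Lemmas 4 and 5 transfer this conclusion to $K$. □

When $T>\Delta$, different explorations may meet, and the preceding argument fails. We show that their outputs are still nearly uncorrelated.

**Proof of part (a)** Let $\mu$ be the distribution of the output of $\mathrm{Run}(x,u,\Pi)$ for uniform $x$. By (iii), it does not depend on $u$. Let $\Phi$ be any fixed function from $R^d$ to the unit ball of a Euclidean space, with mean $\bar\Phi$ under $\mu$. Define
$$a(u)=E_x\,\Phi(\mathrm{Run}(x,u,\Pi))-\bar\Phi,\qquad C(v)=E_\Pi[a(u)\cdot a(u\circ v)].$$
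Again by (iii), $C$ does not depend on $u$. Its Fourier coefficients are $\hat C(S)=E\|\hat a(S)\|^2\ge0$, and they sum to at most 1.

For two runs on independent copies, the correlation corresponding to $C(v)$ would be zero. The integrand is bounded by 4 in absolute value, so Lemma 6 gives $|C(v)|\le16\lambda E|Q_1\cap Q_2|$. Averaging over $v$ translates $Q_2$ uniformly. By (i), (ii) and (4),
$$\hat C(S)\le E_v|C(v)|\le48T\omega\le e^{-k/16}.$$
At most $(200e)^{k/200}\le e^{0.032k}$ sets have $|S|\le k/200$. So, given the labels, for $i\ne j$,
$$\Big|E\big[(\Phi(f_i)-\bar\Phi)\cdot(\Phi(f_j)-\bar\Phi)\big]\Big|\le\sum_S\hat C(S)\rho^{2|S|}\le e^{-0.03k}+e^{-\theta k/50}\le2U^{-20}.$$
With $\varepsilon_0=1/s+2U^{-20}$, and using $E(\frac1s\sum_i\ell_i)^2=1/s$, we obtain
$$E\Big\|\frac1s\sum_i\Phi(f_i)-\bar\Phi\Big\|^2\le\varepsilon_0,\qquad E\Big\|\frac1s\sum_i\ell_i\Phi(f_i)\Big\|^2\le4\varepsilon_0. \tag{10}$$

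We now choose $\Phi$ so as to exclude separators of arbitrarily small margin. We use the following form of Forster's normalization (Böröczky et al., 2015). Suppose a probability measure on $V\setminus\{0\}$ gives every proper nonzero subspace $V'$ mass less than $\dim V'/\dim V$. Then there is an invertible linear map $M$ of $V$ such that $My/\|My\|$ has second moment matrix $I_V/\dim V$.

Put $d'=d+1$, and for an output $f$ write $y=(f,1)\in R^{d'}$. Let $V$ be a nonzero subspace of least dimension with $\Pr_\mu[y\in V]\ge\dim V/d'$. By minimality, the distribution of $y$ conditioned on $V$ satisfies the hypothesis above. Define $\Psi(f)=My/\|My\|$ if $y\in V$, and $\Psi(f)=0$ otherwise. Then $E_\mu\Psi\Psi^\top\succeq I_V/d'$.

Apply the first bound in (10) to $\Psi\Psi^\top$, with the Frobenius norm, and the second to $\Psi$. By Markov's inequality, except with probability $20d'^2\varepsilon_0\le80U^2\varepsilon_0<0.001$,
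$$\frac1s\sum_i\Psi(f_i)\Psi(f_i)^\top\succeq\frac{I_V}{2d'},\qquad\Big\|\frac1s\sum_i\ell_i\Psi(f_i)\Big\|<\frac1{2d'}. \tag{11}$$

Suppose that (11) holds and that an affine halfspace separates the labeled outputs. Then some linear functional is strictly positive on all $\ell_iy_i$. By (11), some $y_i$ lies in $V$, so the functional is nonzero on $V$. Composing it with $M^{-1}$ and rescaling gives a unit vector $W\in V$ with $\ell_iW\cdot\Psi(f_i)\ge0$ for all $i$. But then
$$\frac1s\sum_i\ell_iW\cdot\Psi(f_i)\ \ge\ \frac1s\sum_i\big(W\cdot\Psi(f_i)\big)^2\ \ge\ \frac1{2d'},$$
which contradicts (11). Lemmas 4 and 5 again transfer the conclusion to $K$. □

## 6. Conclusions and open problems

With similarity search, every kernel has explicit features that work for all large-margin problems at once and use no data. Their optimal cost is $2^{\Theta(\sqrt{n\log(1/\gamma)})}$, and spending more lowers the dimension at the rate given by Corollary 1 and Theorem 3. For a single distribution, by contrast, unlabeled examples give a polynomial-time mapping. So they provide something that search cannot provide efficiently.

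The main question left open concerns stronger oracles. Our lower bound covers searches for one point at a time, whereas an NP oracle can search for a long chain of points at once. Does such an oracle give polynomial-time oblivious features for every kernel?

A second question concerns symmetry. The approximation (3) uses two different maps, which is enough for linear separation. We do not know whether $K(x,y)\approx F(x)\cdot F(y)$ can be achieved with a single map at the same cost.
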